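# Micro-batch Clipping in Place of Hypercontractivity: Affine-Invariant Robust Estimation with Only First Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for outlier-robust regression and scatter estimation with unknown, ill-conditioned covariance rely on light tails that a sum-of-squares proof can certify. We show that the certificate can be produced by clipping instead of being assumed. Our method forms micro-batches and clips them with a map fitted to the contaminated data. It applies whenever a micro-batch has finite first moments and its law overlaps with its small translates. This covers every Gaussian-smoothed distribution of finite variance, whatever its tails. In polynomial time and with a constant fraction of outliers, we estimate the scatter matrix within a constant factor in every direction. With an $\epsilon$-fraction of outliers and $d^{O(k)}/\epsilon^2$ samples, we reach affine-invariant error $O(k\epsilon^{1-1/k})$ for linear regression with independent noise, and for the center of a symmetric distribution. A statistical query lower bound shows that the exponent $\Omega(k)$ is necessary for regression.

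## 1 Introduction

*Micro-batch clipping* combines a few examples into one vector and shrinks that vector before it is used. Wang [1] interprets it as adaptive data pruning: the batch chooses its own threshold, harmful examples lose their influence, and symmetric noise cancels. We bring this view to a problem in algorithmic robust statistics.

Suppose an adversary replaces an $\epsilon$-fraction of a high-dimensional sample. We want error in the natural norm of the clean distribution, independent of the dimension and the condition number. The general polynomial-time algorithms for this task need *certifiable hypercontractivity*: moments of order four or more must be bounded in terms of the variance, and the bound must have a sum-of-squares (SoS) proof [4, 6, 7]. Recent progress shows that more light-tailed families have such proofs [8, 9]. For heavy tails, the positive results need a known covariance [13] or a rigid product or elliptical structure [10]. This leaves the following question.

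> Can affine-invariant robust estimation be efficient, with error far below $\sqrt\epsilon$, for an unstructured class of distributions with no higher moments?

We show that it can, with a smoothness condition in place of the tail condition. The main tool is a clipping map with two properties. Its output has certifiably light tails, so outliers have little influence. It also nearly commutes with translations, so it cannot flatten a distribution that overlaps with its own translates. The clipped points therefore have large variance in the directions where the clean data are wide, and small variance where they are thin. Table 1 summarizes the consequences.

**Table 1: Efficient estimators under $\epsilon$-contamination.** Factors depending on $k$ and on distributional constants are omitted.

| | Clean distribution | Task | Unknown geometry | Error |
|---|---|---|---|---|
| [4] with [8, 9] | certifiably hypercontractive | scatter | ✓ | constant factor or better |
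| [7] with [8, 9] | certifiably hypercontractive | regression | ✓ | $\epsilon^{1-1/k}$ |
| [13] | $k$ moments, known covariance | regression | ✗ | $\epsilon^{1-1/k}$ |
| [10] | elliptical | location | Euclidean error | $\epsilon^{1-1/k}$ |
| Thm 4.4 | first moments, overlap | scatter | ✓ | constant factor |
| Thm 4.5 | first moments, overlap | regression | ✓ | $\epsilon^{1-1/k}$ |
| Thm 4.6 | the same, and symmetric | location | ✓ | $\epsilon^{1-1/k}$ |

To our knowledge, the last three rows were open even for a finite-variance distribution convolved with Gaussian noise of comparable covariance.

## 2 Background

### 2.1 Micro-batch Clipping

The method in [1] rescales every micro-batch gradient to the smallest norm in the batch. Its analysis pairs each noise vector with its reflection, following [2, 3], and assumes that harmful gradients are orthogonal to the benign ones. We keep the micro-batches, the data-dependent threshold and the reflection argument. Our outliers are arbitrary, so we replace the single threshold by a constraint in every direction.

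### 2.2 Efficient Robust Estimation

Depth-based estimators attain error $O(\epsilon)$ in Gaussian regression, but are not known to be efficient [15]. Efficient algorithms for Gaussian covariates appear in [14]. Certifiable moment bounds were introduced in [4, 5] and used for regression in [6, 7]. They hold for all sub-Gaussian [8] and all log-concave [9] distributions. Finding moment certificates for general distributions is hard under the Small-Set Expansion hypothesis [11], as is worst-case robust subspace recovery [12].

The closest work is that of Novikov, Steurer and Tiegel [10]. They apply a fixed clipping map, chosen for the product or elliptical structure, and certify the moments of its output. Our map is learned from the data.

Several other ingredients are borrowed. Shrinking an upper bound on the scatter matrix in rounds follows [16]. Our regression equation is of the classical bounded-influence type [22]. The location update is a form of centered clipping [17].

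## 3 Methodology: Certified Micro-batch Clipping

We draw $n$ independent observations, and an adversary who sees them replaces at most $\epsilon n$. An observation is a vector $x\in\mathbb R^d$ with $d\ge2$, together with a label $y$ in the case of regression. Fix a micro-batch parameter $b$ with $2b$ dividing $n$. Each consecutive group of $2b$ observations is turned into
$$Z=\sum_{i=1}^{2b}(-1)^ix_i,\qquad \bar Y=\sum_{i=1}^{2b}(-1)^iy_i .$$
The fraction of corrupted micro-batches is at most $\eta:=2b\epsilon$.

We write $\hat{\mathbb E}$ for an average over the observed, corrupted points, and $\mathbb E$ for an expectation under the clean law. Let $\|z\|_M=\sqrt{z^\top Mz}$ and $\mathcal M=\{M\succeq0:\operatorname{tr}M=1\}$. Let $T_\tau$ be truncation to $[-\tau,\tau]$, and $\chi(t)=\min\{1,\max\{0,2-t\}\}$.

> **Algorithm 1: Certified clipping.**
>
> **Input:** points $z_1,\dots,z_N$, radii $R,B>0$, an even integer $k$.
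>
> 1. Let $M\in\mathcal M$ maximize $\hat{\mathbb E}\,\Phi(z^\top Mz)$, where $\Phi(s)=\int_0^s\chi(\sqrt r/R)^2\,dr$.
> 2. *(Prune.)* Set $w(z)=\chi(\|z\|_M/R)^2$ and $w_i=w(z_i)$.
> 3. *(Clip.)* Set $m_j=(j-1)!!\,B^j$. Let $q_1,\dots,q_N$ minimize $\hat{\mathbb E}\,w\|z-q\|^2$ subject to
> $$S_j(v):=m_j\|v\|^j-\hat{\mathbb E}\,w\langle q,v\rangle^j\ \text{ is a sum of squares},\qquad j=2,4,\dots,k.$$
> 4. Return the pairs $(w_i,q_i)$.

Steps 1 and 3 are convex programs (Appendix A), and the ellipsoid method solves them to any precision in time polynomial in $d^k$ and the input length. We analyze exact solutions. The optimality of $M$ is used only through one matrix inequality, which may be relaxed by a constant factor. Step 3 is strongly convex in the $q_i$ with $w_i>0$, and our estimators use these only through weighted averages. Rounding is therefore harmless.

## 4 Convergence Analysis

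### 4.1 Assumptions

Throughout, $\Sigma\succ0$ is an unknown *scatter matrix* and $\beta\in(0,1/2]$.

**Assumption 4.1 (First moments).** $\mathbb E|\langle u,Z\rangle|\le\|u\|_\Sigma$ for all $u$.

**Assumption 4.2 (Overlap).** $d_{\rm TV}(Z,Z+a)\le1-\beta$ whenever $\|a\|_{\Sigma^{-1}}\le\beta$.

Both assumptions are invariant under linear changes of coordinates. If $x$ has covariance $\Sigma_x$, then Assumption 4.1 holds with $\Sigma=2b\Sigma_x$. Assumption 4.2 holds in the following cases.

- **Bounded Fisher information.** Suppose the Fisher information matrix of $x$ satisfies $J\preceq F\Sigma_x^{-1}$. Then $d_{\rm TV}(x,x+a)\le\frac12\|a\|_J$, and convolution does not increase this distance. We may take $b=1$ and $\beta=1/(2\sqrt F)$.
- **Smoothed data.** Let $x=x_0+\sigma\,\mathrm{Cov}(x_0)^{1/2}g$, where $x_0$ is arbitrary with nonsingular covariance and $g$ is an independent standard Gaussian. The previous case applies with $F=1+\sigma^{-2}$.
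- **Densities with jumps.** A sum of three independent variables whose densities have bounded variation has bounded Fisher information [18]. So $b=2$ handles independent standardized coordinates of this kind, in an unknown basis.

A larger micro-batch can thus smooth the data, at the price of a larger $\eta$.

**Assumption 4.3 (Labels, for regression only).** We have $y=\langle\theta,x\rangle+\xi$ with $\xi$ independent of $x$. The micro-batch noise $\zeta=\sum_i(-1)^i\xi_i$ satisfies $\mathbb P(|\zeta|\le\rho)\ge\beta$, where $\rho>0$.

The noise $\xi$ need not be symmetric or integrable. The alternating signs make $\zeta$ symmetric.

**Conventions.** We write $C$ for universal constants and $C_\beta$ for quantities of size $(1/\beta)^{O(1)}$. Both may change between occurrences. We assume that $k$ is even and
$$\eta\le1/C_\beta,\qquad 4\le k\le\ln(1/\eta),\qquad n\ge b\,\frac{d^{Ck}+C\ln(1/\delta)}{\eta^2}.$$
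The algorithms know $b,\beta,\epsilon,\rho$, and a number $\kappa\ge2$ with $I/\kappa\preceq\Sigma\preceq\kappa I$ and $\|\theta\|\le\kappa\rho$. Their running time is polynomial in the input length and $\log\kappa$. Neither the error nor the sample size depends on $\kappa$.

### 4.2 What Clipping Preserves

The first lemma is deterministic. Its proof is in Appendix A.

**Lemma 4.1.** *For any input to Algorithm 1 there is an even convex polynomial $h$ of degree at most $k$ with the following properties. The map $\Psi=(I+\nabla h)^{-1}$ is odd and $1$-Lipschitz, and $q_i=\Psi(z_i)$ whenever $w_i>0$. For all unit vectors $u$:*

1. $\hat{\mathbb E}\,w\langle u,q\rangle^2\le\hat{\mathbb E}\,w\langle u,q\rangle\langle u,z\rangle\le\hat{\mathbb E}\,w\langle u,z\rangle^2\le R^2$.
2. $(\hat{\mathbb E}\,w\langle u,q\rangle^j)^{1/j}\le B\sqrt j$ *for even* $j\le k$.
3. $\hat{\mathbb E}\,w\|\Psi(z+a)-q-a\|^2\le R^2\|a\|^2/B^2$ *whenever* $\|a\|\le B/\sqrt k$.

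The second lemma lets us pass between the corrupted sample and the clean law. Call a family of $[-1,1]$-valued functions *tame* if its members are given by one fixed expression in affine functions of the observation, a quadratic form, and a map $\Psi$ as above. The expression may use arithmetic, square roots and comparisons. All coefficients, including those of $h$ and of a change of coordinates, are free parameters.

**Lemma 4.2.** *Fix a constant number of tame families. With probability at least $1-\delta$, all their members satisfy $|\hat{\mathbb E}f-\mathbb Ef|\le3\eta$, both for micro-batches and for single observations.*

The proof is in Appendix B. Every function to which we apply the lemma is tame after rescaling, and we condition on its event from now on. The bound is uniform, so all rounds can reuse the same sample.

We also need a tail bound. Suppose $\mathbb E|\langle u,X\rangle|\le\|u\|$ for all $u$. For $M\in\mathcal M$ and an independent $g\sim N(0,M)$, we have $\sqrt{2/\pi}\,\mathbb E\|X\|_M=\mathbb E|\langle g,X\rangle|\le\mathbb E\|g\|\le1$. Hence
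$$\mathbb P(\|X\|_M>t)\le2/t.\tag{1}$$

The next lemma is the central step. It shows that the clipped points reveal the shape of the clean data.

**Lemma 4.3.** *Suppose Assumptions 4.1 and 4.2 hold with $\Sigma\preceq I$, and let $s_0\in(0,1/2]$. Run Algorithm 1 on the micro-batches with*
$$R=\frac{32}\beta,\qquad B=\frac{12\sqrt k\,R}{s_0\sqrt\beta}.$$
*Set $V=\hat{\mathbb E}\,w\,qq^\top$ and $c=\beta^3s_0^2/128$. For every unit vector $u$:*

- *(a) If $\|u\|_\Sigma\ge s_0$, then $u^\top Vu\ge c$.*
- *(b) For every $\gamma\ge3\eta$, we have $u^\top Vu\le\|u\|_\Sigma^2/\gamma^2+4BR(2\gamma)^{1/4}$.*

*Proof.* (a) Put $a=\beta\Sigma u/\|u\|_\Sigma$. Then $\|a\|_{\Sigma^{-1}}=\beta$, $\|a\|\le\beta\le B/\sqrt k$, and $\alpha:=\langle u,a\rangle\ge\beta s_0$. Suppose that $u^\top Vu<c$. Each of the following sets contains at most a $\beta/8$ fraction of the observed points:

- the points with $w\ne1$, by (1) and Lemma 4.2;
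- the points with $w=1$ and $|\langle u,q\rangle|>\alpha/4$, because $16c/\alpha^2\le\beta/8$;
- the points with $w=1$ and $\|\Psi(z+a)-q-a\|\ge\alpha/4$, by Lemma 4.1(3) and $16R^2/(B^2s_0^2)\le\beta/8$.

Let $E=\{z:\langle u,\Psi(z)\rangle>\alpha/2\}$. Every other point satisfies $z\notin E$ and $z+a\in E$. Therefore
$$\hat{\mathbb E}[\mathbf 1_E(z+a)-\mathbf 1_E(z)]\ge1-3\beta/4.$$
Lemma 4.2 gives $\mathbb P(Z+a\in E)-\mathbb P(Z\in E)\ge1-3\beta/4-3\eta>1-\beta$. This contradicts Assumption 4.2.

(b) By Markov's inequality and Lemma 4.2, at most a $2\gamma$ fraction of the points have $|\langle u,z\rangle|>\|u\|_\Sigma/\gamma$. Use Cauchy–Schwarz on the remaining points, and Hölder's inequality with exponents $(4,2,4)$ on these. Lemma 4.1 then gives
$$u^\top Vu\le\hat{\mathbb E}\,w\langle u,q\rangle\langle u,z\rangle\le\frac{\|u\|_\Sigma}{\gamma}\sqrt{u^\top Vu}+2BR(2\gamma)^{1/4}.$$
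Finally, $t\le p\sqrt t+r$ implies $t\le p^2+2r$. ∎

### 4.3 Convergence of the Scatter Estimate

**Theorem 4.4.** *Under Assumptions 4.1 and 4.2, with $k=4$, a polynomial-time algorithm returns $\Gamma$ such that, with probability at least $1-\delta$,*
$$\Sigma\preceq\Gamma\preceq C_\beta\Sigma .$$

*Proof.* Start from $\Gamma_0=\kappa I$. Given $\Gamma_t\succeq\Sigma$, apply the change of coordinates $z\mapsto\Gamma_t^{-1/2}z$, after which $\Sigma\preceq I$. Run Algorithm 1 as in Lemma 4.3 with $s_0=1/2$. In these coordinates, set
$$\Gamma_{t+1}=V/c+I/4 .$$

Let $u$ be a unit vector. If $\|u\|_\Sigma<1/2$, then $u^\top\Sigma u<1/4$. Otherwise Lemma 4.3(a) gives $u^\top Vu/c\ge1\ge u^\top\Sigma u$. Hence $\Gamma_{t+1}\succeq\Sigma$.

Choose $\gamma$ so that $4BR(2\gamma)^{1/4}=c/4$. This number is a constant times a power of $\beta$, so our conventions ensure $\gamma\ge3\eta$. Lemma 4.3(b) gives $\Gamma_{t+1}\preceq\Sigma/(c\gamma^2)+I/2$. In the original coordinates this reads
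$$\Gamma_{t+1}\preceq\frac{\Sigma}{c\gamma^2}+\frac{\Gamma_t}2 .$$
Since $\Gamma_0\preceq\kappa^2\Sigma$, after $\lceil2\log_2\kappa\rceil$ rounds we have $\Gamma_t\preceq(1+2/(c\gamma^2))\Sigma$. ∎

In the next two subsections we first change coordinates by $\Gamma^{-1/2}$. We may then assume that
$$I/K_0\preceq\Sigma\preceq I,\qquad 4\le K_0\le C_\beta,\tag{2}$$
for a known $K_0$. We also put $\omega=B\sqrt k\,\eta^{-1/k}$. Lemma 4.1(2) implies, for unit $u$,
$$\hat{\mathbb E}\,w\,\big|\langle u,q\rangle-T_\omega(\langle u,q\rangle)\big|\le\frac{(B\sqrt k)^k}{\omega^{k-1}}=\omega\eta .\tag{3}$$

### 4.4 Convergence of Clipped Regression

**Theorem 4.5.** *Under Assumptions 4.1–4.3, a polynomial-time algorithm returns $\hat\theta$ such that, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta\|_\Sigma\le C_\beta\,\rho\,k\,\eta^{1-1/k}.$$

For constant $b$ and $\beta$, the choice $k=4$ gives error $O(\rho\epsilon^{3/4})$. Taking $k\approx\ln(1/\eta)$ gives $O(\rho\,\epsilon\log(1/\epsilon))$ in quasi-polynomial time.

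*Proof.* Run Algorithm 1 once on the micro-batch covariates, as in Lemma 4.3 with $s_0=K_0^{-1/2}$. Then $R$ and $1/c$ are at most $C_\beta$, and $B\le C_\beta\sqrt k$. By (2) and Lemmas 4.1(1) and 4.3(a), the matrix $A=\hat{\mathbb E}\,w\,qz^\top$ satisfies
$$u^\top Au\ge c\|u\|^2\ \text{ for all }u,\qquad\|A\|_{\rm op}\le R^2 .\tag{4}$$

**The clipped gradient.** Let $\theta_t$ be the current estimate, $a=\theta-\theta_t$, and $\tau\ge\rho$. Define
$$\psi(r)=\frac{r}{\sqrt{1+r^2/\tau^2}},\qquad G=\hat{\mathbb E}\,w\,q\,\psi(\bar y-\langle\theta_t,z\rangle).$$
Note that $|\psi|\le\tau$, $0<\psi'\le1$ and $|\psi''|\le1/\tau$. Also $\psi'\ge1/3$ on $[-\tau,\tau]$.

Let $\Lambda(t)=\mathbb E\psi(\zeta+t)$. This function is increasing, and it is odd because $\zeta$ is symmetric. Its slope $\lambda=\Lambda'(0)$ lies in $[\beta/3,1]$. Moreover,
$$|\Lambda(t)-\lambda T_\tau(t)|\le T_\tau(t)^2/\tau .\tag{5}$$
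For $|t|\le\tau$ this follows from Taylor's theorem. For $|t|>\tau$, the two terms have the same sign and magnitude at most $\tau$.

Fix a unit vector $u$. Let $f(z)=w(z)T_\omega(\langle u,\Psi(z)\rangle)$ and $\ell(z)=\langle a,z\rangle$. On clean data the residual is $\zeta+\ell(Z)$, with $\zeta$ independent of $Z$. We compare $\langle u,G\rangle$ with $\lambda\langle u,Aa\rangle$ in five steps:
$$
\begin{aligned}
|\langle u,G\rangle-\mathbb Ef\Lambda(\ell)|&\le4\omega\eta\tau&&\text{by (3) and Lemma 4.2},\\
|\mathbb Ef\Lambda(\ell)-\lambda\,\mathbb EfT_\tau(\ell)|&\le\hat{\mathbb E}|f|T_\tau(\ell)^2/\tau+3\omega\eta\tau&&\text{by (5) and Lemma 4.2},\\
|\mathbb EfT_\tau(\ell)-\hat{\mathbb E}fT_\tau(\ell)|&\le3\omega\eta\tau&&\text{by Lemma 4.2},\\
|\hat{\mathbb E}fT_\tau(\ell)-\hat{\mathbb E}\,w\langle u,q\rangle T_\tau(\ell)|&\le\omega\eta\tau&&\text{by (3)},\\
|\hat{\mathbb E}\,w\langle u,q\rangle T_\tau(\ell)-\langle u,Aa\rangle|&\le\hat{\mathbb E}\,w|\langle u,q\rangle|\,|\ell-T_\tau(\ell)|.
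\end{aligned}
$$
Both $T_\tau(\ell)^2/\tau$ and $|\ell-T_\tau(\ell)|$ are at most $|\ell|^{3/2}/\sqrt\tau$. Hölder's inequality and Lemma 4.1 give
$$\hat{\mathbb E}\,w|\langle u,q\rangle||\ell|^{3/2}\le2B(R\|a\|)^{3/2}.$$
Adding the five bounds and maximizing over $u$, we obtain
$$\|G-\lambda Aa\|\le11\,\omega\eta\tau+4B(R\|a\|)^{3/2}/\sqrt\tau .\tag{6}$$

**The iteration.** Set $\sigma=c/R^4$, $\nu=\beta c/6$ and $K=(16BR^{3/2}/\nu)^2$. We maintain a known bound $\Delta\ge\|a\|$, starting from $\theta_0=0$ and $\Delta=\sqrt{K_0\kappa}\,\kappa\rho$. While $\Delta\ge88\,\omega\eta\rho/\nu$, compute $G$ with $\tau=\rho+K\Delta$ and update
$$\theta_{t+1}=\theta_t+\sigma G,\qquad\Delta\leftarrow(1-\sigma\nu/2)\Delta .$$

We check that the bound is maintained. By (4),
$$\|(I-\sigma\lambda A)a\|^2\le(1-2\sigma\lambda c+\sigma^2\lambda^2R^4)\|a\|^2\le(1-\sigma\lambda c)\|a\|^2,$$
so $\|(I-\sigma\lambda A)a\|\le(1-\sigma\nu)\Delta$.

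The second term of (6) is at most $\nu\Delta/4$ by the choice of $K$. We have $\omega\eta K/\nu\le C_\beta k^2\eta^{3/4}$, which is at most $1/88$ under our conventions. Together with the loop condition, this bounds the first term of (6) by $\nu\Delta/4$. Hence $\|\theta-\theta_{t+1}\|\le(1-\sigma\nu/2)\Delta$.

The loop stops after $C_\beta\log(\kappa/\eta)$ rounds. At that point
$$\|a\|_\Sigma\le\|a\|\le88\,\omega\eta\rho/\nu\le C_\beta\,\rho\,k\,\eta^{1-1/k}.\qquad∎$$

### 4.5 Convergence of Clipped Location Estimation

**Theorem 4.6.** *Suppose Assumptions 4.1 and 4.2 hold, and $x-\mu$ has the same law as $\mu-x$. A polynomial-time algorithm returns $\hat\mu$ such that, with probability at least $1-\delta$,*
$$\|\hat\mu-\mu\|_{\Sigma^{-1}}\le C_\beta\,k\,\eta^{1-1/k}.$$

*Proof.* By (2), it suffices to bound the Euclidean error. We now work with single observations. Write $e=x-\mu$. Conditioning $Z$ on its last summand and using Jensen's inequality gives $\mathbb E|\langle u,e\rangle|\le\|u\|$. By Markov's inequality and Lemma 4.2, the coordinatewise median $\mu_0$ is within $4\sqrt d$ of $\mu$.

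Suppose that $a=\mu-\mu_t$ has norm at most $\Delta$. Run Algorithm 1 on the points $z=x-\mu_t=e+a$, with $R=2000(1+\Delta)$ and $B=4\sqrt kR$. Set $\mu_{t+1}=\mu_t+\hat{\mathbb E}\,wq$.

To compare with the clean law, we introduce the even weight $W(e)=\min\{w(e+a),w(e-a)\}$, which is at most $w(z)$. Then
$$\hat{\mathbb E}\,wq-a=-\hat{\mathbb E}(1-W)a+\hat{\mathbb E}(w-W)q+\hat{\mathbb E}\,W(q-\Psi(e)-a)+\hat{\mathbb E}\,W\Psi(e).$$
Points with $\|e\|_M\le R/2$ have $W=w=1$. By (1) and Lemma 4.2, the other points form a fraction of at most $4/R+3\eta\le1/400$. We bound the four terms in turn.

1. The first has norm at most $\|a\|/400$.
2. Since $\sqrt w$ is $(1/R)$-Lipschitz, $w-W\le4\sqrt w\,\|a\|/R$. By Cauchy–Schwarz and Lemma 4.1(1), the second has norm at most $4\|a\|\sqrt{1/400}=\|a\|/5$.
3. By Lemma 4.1(3) with shift $-a$, the third has norm at most $R\|a\|/B\le\|a\|/8$.
4. For unit $u$, the function $W(e)T_{2\omega}(\langle u,\Psi(e)\rangle)$ is odd, so its clean mean is zero. Its observed mean is at most $6\omega\eta$ in absolute value, by Lemma 4.2. Since $\Psi$ is $1$-Lipschitz, $(\hat{\mathbb E}\,W\langle u,\Psi(e)\rangle^k)^{1/k}\le B\sqrt k+\|a\|\le2B\sqrt k$. As in (3), removing the truncation costs at most $2\omega\eta$. The fourth term therefore has norm at most $8\omega\eta$.

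Altogether,
$$\|\mu_{t+1}-\mu\|\le\Delta/3+Ck\eta^{1-1/k}(1+\Delta).$$
Under our conventions, this is at most $\Delta/2$ as long as $\Delta\ge12Ck\eta^{1-1/k}$. We halve $\Delta$ in each round until this condition fails, which takes $O(\log(d/\eta))$ rounds. ∎

## 5 Is the Exponent Necessary?

Error close to $\epsilon$ costs superpolynomial time in Theorem 4.5. We show that statistical query (SQ) algorithms cannot avoid this, even with Gaussian label noise.

We use the following result on hidden directions [14, 23], [21, Chapter 8]. Let $(t,y)$ have a law in which every conditional law of $t$ given $y$ matches the first $m$ moments of $N(0,1)$ and has $\chi^2$-divergence at most $X$ from it. For a unit vector $v$, let $P_v$ be the law of $(x,y)$ with $\langle v,x\rangle=t$ and an independent standard Gaussian component in $v^\perp$. Let $P_0$ have the same $y$, with an independent $x\sim N(0,I)$. For fixed $m$ and large $d$, distinguishing $P_0$ from an unknown $P_v$ requires $2^{d^{\Omega(1)}}$ queries or tolerance $O_m(d^{-(m+1)/8}\sqrt X)$.

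**Theorem 5.1.** *Fix an even $k\ge4$ and a sufficiently small $\epsilon$. Consider regression instances that satisfy Assumptions 4.1–4.3 with $b=1$, $\rho=1$, $\Sigma=4I$ and a universal $\beta$. Suppose an SQ algorithm, given access to any law within total variation distance $5\epsilon$ of such an instance, attains*
$$\|\hat\theta-\theta\|_\Sigma<c_k\,\epsilon^{1-1/k}/\sqrt{\ln(1/\epsilon)},$$
*where $c_k>0$ is a suitable constant. Then it uses $2^{d^{\Omega(1)}}$ queries or tolerance $O_{k,\epsilon}(d^{-(k+2)/8})$.*

*Proof.* Let $\varphi$ be the standard normal density and $m=k+1$. Let $p_0,\dots,p_m$ be the polynomials of degree at most $m$ with $\int_{-1}^1t^ip_j=\mathbf 1[i=j]$ for $i\le m$, extended by zero outside $[-1,1]$. Each $p_j$ has the parity of $j$. For small constants $c_1,c_2$ depending on $k$, set
$$H=c_1\epsilon^{-1/k}\ge1,\qquad Y=2\sqrt{\ln(1/\epsilon)},\qquad\Delta=c_2\epsilon H/Y .$$

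**The clean law.** Let $U$ be the uniform density on $[-H,H]$, and $e_j=\epsilon\int t^jU$. For $j\le m$, the odd $e_j$ vanish and the even ones are at most $c_1^k$. So $s=\varphi-\sum_je_jp_j$ is even, has mass $1-\epsilon$, and satisfies $\frac34\varphi\le s/(1-\epsilon)\le2\varphi$.

Give $\langle v,x\rangle$ the density $s/(1-\epsilon)$, and make $x$ standard Gaussian on $v^\perp$. Set $y=\Delta\langle v,x\rangle+\xi$ with $\xi\sim N(0,1)$. The law of $Z$ has covariance at most $4I$ and dominates $\frac9{16}N(0,2I)$, so the assumptions hold.

**The corrupted law.** For $|y|\le Y$, put
$$D_y(t)=s(t)\frac{\varphi(y-\Delta t)}{\varphi(y)},\qquad r_j(y)=\int t^j(D_y-s).$$
The ratio equals $\exp(\Delta ty-\Delta^2t^2/2)$, and $\Delta Y\le1$. Taylor expansion gives $|r_j|=O_k(\Delta Y)$. Because $s$ is even, it also gives $|r_0|=O_k(\Delta^2Y^2)$. Define
$$O_y(t)=\epsilon U(t)-\sum_{j=0}^mr_j(y)H^{-j-1}p_j(t/H).$$
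The sum is $O_k(c_2^2\epsilon H^2+c_2)\cdot\epsilon/H$ in absolute value, and $\epsilon H^2\le1$. Hence $O_y\ge0$ when $c_2$ is small.

By construction, $D_y+O_y$ is a probability density with the same first $m$ moments as $\varphi$. Draw $y\sim N(0,1)$. Draw $t$ from $D_y+O_y$ if $|y|\le Y$, and from $\varphi$ otherwise. The conditional $\chi^2$-divergences are bounded in terms of $k$ and $\epsilon$.

On $\{|y|\le Y\}$, the resulting density is at least $1-\epsilon$ times the clean one. The clean law gives the complement probability at most $4e^{-Y^2/4}=4\epsilon$. So $P_v$ is within distance $5\epsilon$ of an instance with $\theta=\Delta v$, while $P_0$ is a clean instance with $\theta=0$. An estimate with $\|\hat\theta-\theta\|_\Sigma<\Delta$ has Euclidean error below $\Delta/2$, and so distinguishes the two. ∎

## 6 Conclusion & Discussion

A clipping map fitted to the data can supply the moment certificates that robust estimators usually assume. When a micro-batch overlaps with its translates, the clipped points retain the geometry of the clean distribution. This gives affine-invariant estimators for scatter, regression and symmetric location, with only first moments.

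**Limitations.** Some lower bound on the spread of the covariates is necessary, since they could otherwise vanish with probability $1-\epsilon$. Overlap is stronger than anti-concentration, however, and we do not solve the problem for all anti-concentrated laws. It excludes lattice-valued data such as the Boolean cube, so our class does not contain the certifiably hypercontractive one. Theorem 4.5 also needs label noise independent of the covariates. The constants are large, and we report no experiments.

**Future Work.** The main remaining question is whether anti-concentration alone permits regression error $o(\sqrt\epsilon)$ in polynomial time. It would also be useful to replace Step 3 by a spectral method, and to match the constants in the exponents of Theorems 4.5 and 5.1.

## References

1. L. Wang. Revisit micro-batch clipping: Adaptive data pruning via gradient manipulation. arXiv, 2024.
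2. X. Chen, Z. S. Wu, M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. NeurIPS, 2020.
3. Z. Bu, Y.-X. Wang, S. Zha, G. Karypis. Automatic clipping: Differentially private deep learning made easier and stronger. NeurIPS, 2023.
4. P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.
5. S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC, 2018.
6. A. Klivans, P. Kothari, R. Meka. Efficient algorithms for outlier-robust regression. COLT, 2018.
7. A. Bakshi, A. Prasad. Robust linear regression: Optimal rates in polynomial time. STOC, 2021.
8. I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.
9. A. Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105.
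10. G. Novikov, D. Steurer, S. Tiegel. Robust mean estimation without moments for symmetric distributions. arXiv:2302.10844.
11. S. Hopkins, J. Li. How hard is robust mean estimation? COLT, 2019.
12. M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT, 2013.
13. A. Pensia, V. Jog, P.-L. Loh. Robust regression with covariate filtering: Heavy tails and adversarial contamination. arXiv, 2020.
14. I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA, 2019.
15. C. Gao. Robust regression via multivariate regression depth. Bernoulli, 2020.
16. G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT, 2019.
17. S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
18. S. Bobkov, G. Chistyakov, F. Götze. Fisher information and the central limit theorem. Probability Theory and Related Fields, 2014.
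19. P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
20. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
21. I. Diakonikolas, D. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.
22. F. Hampel, E. Ronchetti, P. Rousseeuw, W. Stahel. *Robust Statistics: The Approach Based on Influence Functions*. Wiley, 1986.
23. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

## A Proof for Lemma 4.1

**Pruning.** The function $\Phi$ is concave because $\chi$ is nonnegative and nonincreasing. The gradient of the objective in Step 1 is $D=\hat{\mathbb E}\,w\,zz^\top$. At a maximizer over $\mathcal M$,
$$\lambda_{\max}(D)=\langle D,M\rangle=\hat{\mathbb E}\,w\|z\|_M^2\le R^2,$$
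where we used $t\chi(t)\le1$. This is the last inequality of part 1.

**The clipping map.** Discard the points with $w_i=0$. Let $\mathcal C_j$ be the set of linear functionals $L$ on forms of degree $j$ in $v$ that are nonnegative on squares and satisfy $L(\|v\|^j)=1$. Such an $L$ is determined by the positive semidefinite matrix $L(v^{\otimes j/2}(v^{\otimes j/2})^\top)$, which has trace one. So $\mathcal C_j$ is compact and convex. The SoS cone is closed, and by duality the $j$-th constraint is equivalent to
$$F_j(q):=\max_{L\in\mathcal C_j}\hat{\mathbb E}\,w\,L(\langle q,v\rangle^j)\le m_j .$$
The map $t\mapsto L(\langle t,v\rangle^j)$ is convex, since its second derivative along $a$ is $j(j-1)L(\langle t,v\rangle^{j-2}\langle a,v\rangle^2)\ge0$. Hence $F_j$ is convex. The point $q=0$ is strictly feasible.

Apply the KKT conditions to the objective $\frac12\hat{\mathbb E}\,w\|z-q\|^2$, using Danskin's formula for $\partial F_j$. We obtain functionals $L_j$, each a nonnegative multiple of an element of $\mathcal C_j$, such that
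$$z_i=q_i+\nabla h(q_i),\qquad L_j(S_j)=0,\qquad\text{where }h(t)=\sum_jL_j(\langle t,v\rangle^j).$$
The polynomial $h$ is even and convex. Its proximal map $\Psi$ is therefore odd and $1$-Lipschitz, and $q_i=\Psi(z_i)$. Part 2 follows from $S_j\ge0$ and $(j-1)!!\le j^{j/2}$.

**A bound on the multipliers.** For any vector $u$ and any real $s$, the form $S_j(v+s\langle u,v\rangle u)$ is a sum of squares. Its value under $L_j$ is thus nonnegative, and it vanishes at $s=0$. The derivative at $s=0$ must be zero:
$$j\,m_jL_j(\|v\|^{j-2}\langle u,v\rangle^2)=j\,\hat{\mathbb E}\,w\langle q,u\rangle L_j(\langle q,v\rangle^{j-1}\langle u,v\rangle).$$
Sum over $j$ and use $\nabla h(q)=z-q$. This gives
$$Q(u):=\sum_jj\,m_jL_j(\|v\|^{j-2}\langle u,v\rangle^2)=\hat{\mathbb E}\,w\langle q,u\rangle\langle z-q,u\rangle .$$
Since $Q(u)\ge0$, the first inequality of part 1 holds. The second then follows by Cauchy–Schwarz. Since $s(t-s)\le t^2/4$, we also have
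$$Q(u)\le R^2\|u\|^2/4 .\tag{7}$$

**Translations.** Fix a point, with $q=\Psi(z)$. Let
$$\mathcal D(t)=h(t)-h(q)-\langle\nabla h(q),t-q\rangle\ge0 .$$
Because $z=q+\nabla h(q)$, the vector $\Psi(z+a)$ minimizes $\frac12\|t-q-a\|^2+\mathcal D(t)$. Compare with $t=q+a$, and add the reflected term $\mathcal D(q-a)\ge0$:
$$
\begin{aligned}
\tfrac12\|\Psi(z+a)-q-a\|^2&\le h(q+a)+h(q-a)-2h(q)\\
&=2\sum_j\sum_{l=1}^{j/2}\binom j{2l}L_j\big(\langle q,v\rangle^{j-2l}\langle a,v\rangle^{2l}\big).
\end{aligned}\tag{8}
$$
The reflection has removed all odd powers.

Put $m_0=1$ and $S_0=1-\hat{\mathbb E}w\ge0$. The form $S_{j-2l}(v)\langle a,v\rangle^{2l}$ is a sum of squares. So is $(\|a\|\|v\|)^{2l-2}-\langle a,v\rangle^{2l-2}$, by Lagrange's identity and telescoping. Consequently,
$$\hat{\mathbb E}\,w\,L_j\big(\langle q,v\rangle^{j-2l}\langle a,v\rangle^{2l}\big)\le m_{j-2l}\|a\|^{2l-2}L_j(\|v\|^{j-2}\langle a,v\rangle^2).$$
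The choice of $m_j$ gives
$$\binom j{2l}\frac{m_{j-2l}}{m_j}=\frac{j(j-2)\cdots(j-2l+2)}{(2l)!\,B^{2l}}\le\frac{j^l}{(2l)!\,B^{2l}} .$$
Now average (8), and use $j\|a\|^2\le B^2$ and (7):
$$\hat{\mathbb E}\,w\|\Psi(z+a)-q-a\|^2\le\frac{4Q(a)}{B^2}\sum_{l\ge1}\frac1{(2l)!}\le\frac{R^2\|a\|^2}{B^2}.$$
This proves part 3. ∎

## B Proof for Lemma 4.2

A tame family has $p=d^{O(k)}$ real parameters. The relation $t=\Psi(z)$ is equivalent to the $d$ polynomial equations $t+\nabla h(t)=z$. Introduce one auxiliary variable for each intermediate quantity. The statement "$f$ exceeds $r$ at this observation" then becomes an existential formula with $\ell=O(d)$ quantified variables and $s=O(d)$ polynomials of degree $D=O(k)$. Its free variables are the parameters, the observation and $r$. There are $p'=d^{O(k)}$ of them.

Quantifier elimination [20, Theorem 14.16] gives an equivalent quantifier-free formula with $s'=(sD)^{O(\ell p')}$ polynomials of degree $D'=D^{O(\ell)}$. By [19, Theorem 2.2], the sets defined by such a formula have VC dimension at most $2p\log_2(8eD's')=d^{O(k)}$. Restricting to convex $h$ can only lower this dimension.

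Each tame family thus has pseudo-dimension $\mathsf V=d^{O(k)}$. The uniform law of large numbers for such classes bounds the deviation on $N$ clean independent points by $C\sqrt{(\mathsf V+\ln(1/\delta))/N}$, with probability at least $1-\delta$. A union bound over the families changes only $C$. For $N\ge n/(2b)$, this deviation is at most $\eta$. Replacing at most an $\eta$-fraction of the points changes each average by at most $2\eta$. ∎
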